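# Twice the Clairvoyant Cost: Instance-Optimal Conversations in Conversational Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A conversational recommender should question its user only as much as that user's recommendations require. Existing conversational bandit algorithms follow a fixed schedule or maintain a floor on the smallest eigenvalue of the Gram matrix, whatever the instance needs. We measure an algorithm against a *clairvoyant* policy, which is designed for the true user and all future arm sets but must still be reliable for every user.

Under the key term richness assumption of Liu, Li, Dai and Lui (2025), we give an online algorithm, ConHeat, that has zero regret with probability $1-\delta$. When every direction can be queried, it needs on every instance essentially no more conversations than a clairvoyant policy needs for failure probability $\delta^{2+o(1)}$. Its competitive ratio as $\delta\to0$ is at most 2, in every dimension. We also prove a lower bound of $2-O(1/\log d)$ for all online algorithms, so the constant 2 is exact. When conversations have a price, the same selection rule gives an instance-wise guarantee for the trade-off between certified cumulative regret and conversations. The rule samples key terms by smoothing the currently ambiguous direction with the heat flow of the Gram matrix.

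## 1 Introduction

In conversational contextual bandits (Zhang et al., 2020), an agent recommends items and may also question the user about *key terms*, such as genres. Answers improve the recommendations, but each question takes the user's time. The agent must therefore decide when to ask and what to ask.

Liu et al. (2025) argued that fixed conversation schedules ask too much when preferences are clear and too little when they are not. Their algorithm CLiME asks when an eigenvalue of the Gram matrix falls below $\alpha t$, and their algorithm CLiSK randomly perturbs key terms. Two obstacles to asking only what is needed remain.

- **The conversation cost does not adapt to the instance.** With unit vectors in dimension $d$, an eigenvalue floor of $\alpha T$ requires trace $\alpha dT$. It therefore takes at least $(\alpha d-1)T-O(d)$ conversations, even if no recommendation is ever in doubt.
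- **The best question depends on the future.** The cheapest way to settle today's comparison may be useless tomorrow. Online covering methods handle this kind of uncertainty at a factor logarithmic in the number of available purchases (Elad et al., 2016). A rich key term set is exponentially large, so that factor is at least of order $d$.

We show that ignorance of both the user and the future costs only a factor of 2. Our contributions are as follows.

- **A selection rule.** We introduce *heat-smoothed key terms*, together with a quadratic potential that compares them with every offline design at once (Lemma 1).
- **Zero regret at instance-optimal cost.** ConHeat satisfies a finite-sample bound against the clairvoyant optimum, which accounts for the information in the rewards (Theorem 1). Its limiting ratio is at most $2/c_0^2$, where $c_0$ is the richness constant that Liu et al. take close to 1.
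- **The regret–conversation trade-off.** For priced conversations, we are within a logarithmic factor of the clairvoyant policy on every instance, up to the price of about one conversation per round. The factor is constant at high confidence (Theorem 2).
- **A matching lower bound.** No online algorithm improves the constant 2, even if it is told the user's preferences (Theorem 3).

## 2 Problem Formulation

An *instance* $I$ consists of a preference vector $\theta^*\in\mathbb R^d$, with $d\ge2$, and finite arm sets $\mathcal A_1,\dots,\mathcal A_T\subset\mathbb R^d$. The arm sets are arbitrary, fixed in advance, and revealed one at a time. A compact key term set $\mathcal K\subset\mathbb R^d$ is known.

In round $t$ the agent sees $\mathcal A_t$, asks any number of key terms, and recommends $x_t\in\mathcal A_t$. Asking or recommending a vector $u$ returns $u^\top\theta^*$ plus noise. Let $Q$ be the total number of questions. Fix an optimal arm $x_t^*$ in each round, and let $\Delta_t(x)=(x_t^*-x)^\top\theta^*$. The regret is $\sum_t\Delta_t(x_t)$.

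**Assumption 1.** Arms and key terms are unit vectors. The noise variables are independent standard Gaussians.

**Assumption 2** (Liu et al., Assumption 3). There is $c_0\in(0,1]$ such that every unit vector $v$ has a key term $k$ with $|k^\top v|\ge c_0$.

Every spanning set satisfies Assumption 2 for some $c_0$. The case $c_0=1$ means that any direction can be queried. We need no bound on $\|\theta^*\|$.

**Certificates.** With each recommendation the agent issues a number $U_t\ge0$, which claims that $\Delta_t(x_t)\le U_t$ (compare Dann et al., 2019). A policy is *$\delta$-sound* on an arm sequence if, for every preference vector, the probability of ever issuing a false certificate is at most $\delta$. Its regret is then at most $\sum_tU_t$ with probability $1-\delta$. A UCB algorithm with valid confidence radii is sound, with $U_t$ equal to twice the radius of the chosen arm.

A policy is *exact* if $U_t=0$ always. An *online* policy sees arm sets only as they arrive and must be sound on every sequence.

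**Definition 1** (Clairvoyant benchmarks). For a price $\gamma\in(0,1]$, let $J=\mathbb E[\sum_tU_t+\gamma Q]$. Define
$$Q^*(I,\delta)=\inf_{\text{exact, }\delta\text{-sound}}\mathbb E\,Q,\qquad J^*(I,\delta)=\inf_{\delta\text{-sound}}J .$$
Expectations are under $I$, and soundness is required only on the arm sequence of $I$.

These infima are taken after $I$ is fixed. A competing policy may thus have $\theta^*$ and all arm sets built in, and it only has to verify its recommendations.

**Notation.** Throughout, $\delta\le1/256$, $\beta=\log(1/\delta)$, and $C$ denotes absolute constants. The identity matrix is $I_d$. For $M\succeq0$ let
$$\|y\|_{M^{-1}}=\sup\{h^\top y:h^\top Mh\le1\}\in[0,\infty].$$
This equals $\sqrt{y^\top M^{-1}y}$ when $M$ is invertible.

## 3 Algorithm Design

### 3.1 ConHeat Algorithm

#### 3.1.1 Intuition Overview

Let $G$ be the Gram matrix of all observations, and let $y$ be the difference between two arms that the agent cannot yet rank. Asking along $y$ re-measures components that may already be well known. Asking along the lowest eigenvector of $G$, as CLiME does, may measure something irrelevant.

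The flow $e^{-\tau G}y$ interpolates between these choices, because it starts at $y$ and damps well-measured components first. We stop it at a random time. The law of that time is chosen so that, to first order, a question increases $G^2$ by a multiple of $yy^\top$ in expectation.

#### 3.1.2 Key Term Selection

**Algorithm 1: Heat$(G,y)$**, for $G\succ0$ and $y\ne0$.

1. Draw $\tau>0$ with density $2\|e^{-\tau G}y\|^2/\|y\|_{G^{-1}}^2$.
2. Set $v=e^{-\tau G}y/\|e^{-\tau G}y\|$.
3. Draw $k\in\mathcal K$ and a sign $\sigma$ with $\mathbb E[\sigma k\mid v]=c_0v$. Return $k$.

To carry out step 1, let $(g_i,u_i)$ be the eigenpairs of $G$. Pick $i$ with probability proportional to $(u_i^\top y)^2/g_i$, and draw $\tau$ from the exponential law with rate $2g_i$.

Step 3 is possible because Assumption 2 says that $\operatorname{conv}(\pm\mathcal K)$ contains the ball of radius $c_0$. For finite $\mathcal K$ it is a linear program. For $c_0=1$ it returns $\pm v$.

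#### 3.1.3 Conversation Initiation and Arm Selection

A deterministic *warm-up* asks $d$ key terms. Each satisfies $|k^\top v|\ge c_0$ for some unit $v$ orthogonal to the earlier ones. Their Gram matrix $G_0$ therefore has $\det G_0\ge c_0^{2d}$.

After $s$ observations of either kind, let $G$ be their Gram matrix and $\hat\theta$ the least squares estimate. Define
$$\rho(s)=\sqrt{6d\log(2\beta s/c_0^2)},\qquad r(s)=\sqrt{2\beta}+\rho(s),\qquad z(s)=r(s)+3\rho(s).$$

**Algorithm 2: ConHeat.** Run the warm-up. In each round $t$, set $n=0$ and proceed as follows.

1. Let $a$ maximize $\hat\theta^\top x$ over $x\in\mathcal A_t$.
2. Let $b$ maximize $\hat\theta^\top(x-a)+r(s)\|x-a\|_{G^{-1}}$ over $x\in\mathcal A_t$. Call the maximum $U$, and note that $U\ge0$.
3. If the trigger fires, ask Heat$(G,a-b)$, update $G,\hat\theta,s$, increase $n$ by one, and return to step 1.
4. Otherwise recommend $a$ with $U_t=U$, and update with its reward.

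The *exact trigger* fires when $U>0$. The *priced trigger* fires when $U>\gamma(n+1)$. Neither needs $T$ or the gaps.

### 3.2 ConHeat-E Algorithm

The radius $r(s)$ contains a term of order $\sqrt d$. An elimination variant avoids it. Given $T$ and $m\ge\max_t|\mathcal A_t|$, put
$$L=\lceil\log_2(2/\gamma)\rceil,\qquad \omega^2=2\log\frac{m^2TL}{\delta\gamma^2}.$$
Each layer $\ell\le L$ has its own warm-up, Gram matrix $G_\ell$ and least squares estimate $\hat\theta_\ell$. Rewards are not used.

**Algorithm 3: ConHeat-E.** In round $t$, set $B=\mathcal A_t$, $U=\infty$ and $n=0$. Perform steps 1 and 2 for $\ell=1,\dots,L$, and then step 3.

1. While some $x,x'\in B$ have $\omega\|x-x'\|_{G_\ell^{-1}}>2^{-\ell}$:
   - if $U\le\gamma(n+1)$, go to step 3;
   - otherwise ask Heat$(G_\ell,x-x')$, store the answer in layer $\ell$, and increase $n$ by one.
2. Delete every $x\in B$ with $\max_{x'\in B}\hat\theta_\ell^\top(x'-x)>2^{-\ell}$. Set $U=2^{1-\ell}$.
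3. Recommend any arm of $B$, with $U_t=U$.

## 4 Theoretical Analysis

Assumptions 1 and 2 hold throughout. All proofs are in the Appendix.

### 4.1 Conversation Analysis of ConHeat

For $M\succ0$ define the nonnegative potential
$$\Phi(G,M)=\operatorname{tr}\big((G-M)M^{-1}(G-M)\big)=\operatorname{tr}(G^2M^{-1})-2\operatorname{tr}G+\operatorname{tr}M .$$
Here $M$ represents a competitor's information. The first lemma shows that the potential falls at a constant rate whenever the competitor has at most half our variance along $y$.

**Lemma 1.** Let $G,M\succ0$.

(a) For every $Z\succeq0$, we have $\Phi(G+Z,M+Z)\le\Phi(G,M)$ and $\Phi(G,M+Z)\le\Phi(G,M)+\operatorname{tr}Z$.

(b) Suppose that $M\succeq\lambda I_d$ and $\|y\|^2_{M^{-1}}\le\frac12\|y\|^2_{G^{-1}}$, and let $k\sim\text{Heat}(G,y)$. There is $Z\succeq0$, determined by $(G,y)$, such that
$$\mathbb E\,\Phi(G+kk^\top,M+Z)\le\Phi(G,M)-c_0^2+1/\lambda .$$

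Call an observation count $s\ge d$ *typical* if $\|\hat\theta-\theta^*\|_G\le\rho(s)$ at that moment.

**Lemma 2.** ConHeat is $\delta$-sound, and the expected number of atypical counts is at most 1. At a typical count, $\Delta_t(a)\le U$ and
$$U+\Delta_t(a)+\Delta_t(b)\le z(s)\,\|a-b\|_{G^{-1}}.$$

Let $V_t=\sum_{j<t}x_j^*x_j^{*\top}$ be the information supplied by optimal recommendations. Given tolerances $\varepsilon=(\varepsilon_t)\ge0$ and a level $\zeta>0$, call $W\succeq0$ *$(\varepsilon,\zeta)$-feasible* if
$$\zeta\,\|x-x'\|_{(V_t+W)^{-1}}\le\varepsilon_t+\Delta_t(x)+\Delta_t(x')\quad\text{for all }t\text{ and }x,x'\in\mathcal A_t .$$

**Lemma 3.** Let $\lambda>2/c_0^2$ and $S\ge T+d$. Let $W$ be $(\varepsilon,\sqrt2z(S))$-feasible, with $\lambda(T+\operatorname{tr}W)\le S$. Let $Q_0$ count the questions asked after the warm-up while $U<\varepsilon_t$. Let $N$ count the rounds with $x_t\ne x_t^*$. With either trigger,
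$$(c_0^2-2/\lambda)\,\mathbb EQ\le\operatorname{tr}W+(\lambda+1)d+1+\mathbb EQ_0+\mathbb EN .$$

Conversely, every sound policy supplies a feasible matrix. For a policy $\pi$ with $\mathbb E_\pi Q<\infty$, let $\bar G_t$ be the expected Gram matrix of the observations it makes before issuing $x_t$.

**Lemma 4.** Let $\pi$ be $\delta$-sound.

(a) If $\pi$ is exact and optimal arms are unique, then for all $t$ and $x\in\mathcal A_t$,
$$\sqrt{2\log(1/(4\delta))}\,\|x-x_t^*\|_{\bar G_t^{-1}}\le\Delta_t(x).$$

(b) In general, $W_\pi=\bar G_T+\beta I_d$ has trace at most $\mathbb E_\pi Q+T+d\beta$. For all $t$ and $x,x'\in\mathcal A_t$,
$$\tfrac12\sqrt\beta\,\|x-x'\|_{W_\pi^{-1}}\le4\,\mathbb E_\pi U_t+\Delta_t(x)+\Delta_t(x').$$

Combining these lemmas gives the main result.

**Theorem 1** (Zero regret at instance-optimal cost). Let $I$ have a unique optimal arm in every round, and let $\Delta\in(0,1]$ be a lower bound on its nonzero gaps. ConHeat with the exact trigger has zero regret with probability at least $1-\delta$. For every $\eta\in(0,1]$,
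$$\mathbb EQ\le\frac{1+\eta}{c_0^2}\,Q^*(I,\delta')+\frac{Cd}{\eta c_0^4},$$
where
$$\log\frac1{\delta'}=\left(\sqrt{2\log\frac1\delta}+C\sqrt{d\log\frac{dT\beta}{\eta c_0\Delta}}\right)^2 .$$

Thus $\delta'=\delta^{2+o(1)}$ once $\beta$ dominates $d\log(dT\beta/(\eta c_0\Delta))$. The horizon enters only through this logarithm. The comparison therefore remains informative when rewards supply most of the information and $Q^*\ll T$.

To compare at equal confidence, let $w$ range over finitely supported nonnegative weights on $\mathcal K$, and write $W(w)=\sum_kw_kkk^\top$. Define
$$H(I)=\inf\Big\{\sum_kw_k:\ \sqrt2\,\|x-x_t^*\|_{W(w)^{-1}}\le\Delta_t(x)\ \text{ for all }t,\ x\in\mathcal A_t\Big\}.$$

**Corollary 1.** Suppose that optimal arms are unique and some round has at least two arms. Then $Q^*(I,\delta)/\beta\to H(I)>0$ as $\delta\to0$, and ConHeat with the exact trigger satisfies
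$$\limsup_{\delta\to0}\frac{\mathbb EQ}{Q^*(I,\delta)}\le\frac2{c_0^2}.$$

*Remark 1.* A small change to the algorithm extends Corollary 1 to key terms that lie in mutually orthogonal blocks and are rich only within each block (Appendix A.5). In particular, $d$ orthonormal key terms also admit ratio 2.

### 4.2 Regret Analysis with Priced Conversations

**Theorem 2** (Regret–conversation trade-off). ConHeat with the priced trigger and ConHeat-E are both $\delta$-sound. On every instance, each satisfies
$$J\le\frac{C\kappa}{c_0^4}\Big(J^*(I,\delta)+\gamma(T+d\beta)\Big),$$
where

(a) $\kappa=1+\dfrac d\beta\log\dfrac{dT\beta}{c_0\gamma}$ for ConHeat;

(b) $\kappa=L\omega^2/\beta$ for ConHeat-E. If $\delta\le\gamma/(mT)$, then $\kappa\le10L=O(\log(2/\gamma))$, independently of $d$.

To interpret this, suppose that some clairvoyant policy certifies expected regret $R$ using $q$ expected questions. Take $\gamma=R/(q+T+d\beta)$, assuming that this lies in $(0,1]$. For constant $c_0$, our algorithms then certify regret $O(\kappa R)$ with $O(\kappa(q+T+d\beta))$ questions. This covers the linear conversation budgets analyzed by Liu et al.

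*Remark 2.* The proof uses the competitor's soundness only within distance $1/2$ of $\theta^*$. For $\|\theta^*\|\le1/2$, it therefore also applies to competitors that are sound only on the unit ball.

### 4.3 Lower Bound for Online Conversations

**Theorem 3.** Suppose that $\mathcal K$ contains an orthonormal basis $e_0,\dots,e_{d-1}$. For each $\delta$, let $\pi_\delta$ be any online, exact, $\delta$-sound policy. There is an instance with $\theta^*=e_0$, two arms per round, unique optimal arms and $T\le d^2$, on which
$$\limsup_{\delta\to0}\frac{\mathbb E_{\pi_\delta}Q}{Q^*(I,\delta)}\ge2-\frac C{\log d}.$$

The preference vector is the same in all the hard instances. The loss comes entirely from not knowing the future arm sets.

### 4.4 Discussion on Optimality

For $c_0=1$, the best online competitive ratio as $\delta\to0$ lies between $2-O(1/\log d)$ and $2$. Corollary 1 also gives $Q^*(I,\delta^p)\sim p\,Q^*(I,\delta)$. Hence the exponent in $\delta'=\delta^{2+o(1)}$ cannot be replaced by a smaller constant.

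| Method | Setting | Conversation cost |
|---|---|---|
| ConUCB, ConLinUCB, CLiSK, HyConUCB | online | a preset schedule |
| Eigenvalue floor (CLiME) | online | at least $(\alpha d-1)T-O(d)$ on every instance |
| Fiez et al. (2019) | one known arm set | optimal up to logarithms |
| Elad et al. (2016) | noiseless online covering | ratio $O(\log\lvert\mathcal K\rvert)$ |
| **ConHeat** | online | limiting ratio at most $2/c_0^2$ |
| **Any policy**, $c_0=1$ | online | worst-case limiting ratio at least $2-O(1/\log d)$ |

The standard spherical cap bound shows that Assumption 2 forces $|\mathcal K|\ge\frac12e^{c_0^2d/2}$. A guarantee of order $\log|\mathcal K|$ thus grows at least linearly in $d$ for constant $c_0$.

## 5 Related Work

**Conversational bandits.** Zhang et al. (2020) introduced the model and ConUCB. Wang et al. (2023) proposed ConLinUCB, which pools the two kinds of feedback. Liu et al. (2025) are the source of our question and of Assumption 2. The recent HyConUCB of Zou et al. (2026) treats generalized linear and comparison feedback, with a preset schedule and a minimum-eigenvalue term in its selection rule. These works bound regret, and do not compare the number of conversations with an instance-wise optimum. Hou et al. (2026) study free exploration in multi-armed bandits.

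**Pure exploration.** For one arm set, $H(I)$ is the known complexity of transductive linear bandits (Soare et al., 2014; Fiez et al., 2019), and Lemma 4(a) follows the usual change-of-measure argument. Degenne et al. (2020) give asymptotically optimal algorithms for a single identification problem. Theorem 3 shows that ratio 1 is lost when arm sets arrive online.

Several components of our algorithms are borrowed. The pair $(a,b)$ is chosen as in LinGapE (Xu et al., 2018). The independent layers follow Auer (2002), with elimination as in Fiez et al. The priced trigger is the classical rent-or-buy rule. The clairvoyant policy in Appendix A.5 is a verification procedure in the sense of Karnin (2016).

**Online optimization.** Buchbinder and Naor (2009) and Elad et al. (2016) obtain logarithmic ratios for online linear and semidefinite covering. Shrinking random subsets, used in Theorem 3, are a standard adversary in that area. The constant 2 in our construction is that of the Hardy–Knopp inequality for harmonic means. Updating the square of a matrix by rank-one terms is familiar from full-matrix AdaGrad (Duchi et al., 2011). To our knowledge, realizing such updates by single random measurements, and the resulting competitive guarantee, are new.

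## 6 Conclusion

With rich key terms, an online recommender can avoid all regret using asymptotically at most twice the conversations of a clairvoyant one, and the constant 2 cannot be improved. The same selection rule competes on every instance when regret and conversations are traded against each other.

The results are theoretical and leave three questions open.

- The exact constant requires $\log(1/\delta)$ to dominate $d$ times a logarithm. We do not know whether the logarithmic factor of Theorem 2(b) is necessary at moderate confidence.
- We do not know whether the term $\gamma T$ in Theorem 2 can be removed.
- Our arm sets are fixed in advance. Adaptive arm sets change even the minimax regret (Jin, 2026) and would need a different benchmark.

## A Appendix

The two external results we use, Facts 1 and 2, are stated in A.8.

### A.1 Proof of Lemma 1

Both claims in (a) follow from $(M+Z)^{-1}\preceq M^{-1}$, using the first and the second expression for $\Phi$ respectively.

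For (b), let $X=\mathbb E\,vv^\top$. Then $\operatorname{tr}X=1$ and
$$X=\frac2{\|y\|^2_{G^{-1}}}\int_0^\infty F(\tau)\,d\tau,\qquad F(\tau)=e^{-\tau G}yy^\top e^{-\tau G}.$$
Integrating $F'=-GF-FG$ gives
$$GX+XG=\frac{2yy^\top}{\|y\|_{G^{-1}}^2}.$$

Jensen's inequality gives $\mathbb E[kk^\top\mid v]\succeq c_0^2vv^\top$. Hence $Z=\mathbb E\,kk^\top-c_0^2X\succeq0$. Put $D=G-M$ and $Y=kk^\top-Z$, so that $\mathbb EY=c_0^2X$. Then
$$\begin{aligned}\Phi(G+kk^\top,M+Z)&\le\operatorname{tr}\big((D+Y)M^{-1}(D+Y)\big)\\&\le\Phi(G,M)+\operatorname{tr}\big(M^{-1}(DY+YD)\big)+\operatorname{tr}(Y^2)/\lambda .\end{aligned}$$
The middle term has expectation
$$c_0^2\Big(\operatorname{tr}\big(M^{-1}(GX+XG)\big)-2\Big)=2c_0^2\left(\frac{\|y\|_{M^{-1}}^2}{\|y\|_{G^{-1}}^2}-1\right)\le-c_0^2. \tag{1}$$
For the last term, $\|k\|=1$ gives
$$\mathbb E\operatorname{tr}Y^2=1-\operatorname{tr}Z^2-2c_0^2\operatorname{tr}(ZX)\le1.\qquad\square$$

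### A.2 Proof of Lemma 2

Apply Fact 1 with $V=G_0/\beta$. For $s\ge d$ we have $V+G\preceq(1+1/\beta)G\preceq2G$, $\det G\le s^d$ and $\det G_0\ge c_0^{2d}$. Put $g=d\log(2\beta s/c_0^2)$. With probability at least $1-p$, for all $s\ge d$,
$$\|\hat\theta-\theta^*\|_G^2\le(1+1/\beta)\big(2\log(1/p)+g\big).$$

For $p=\delta$ the right side is at most $2\beta+2+2g\le r(s)^2$. On this event,
$$\Delta_t(a)\le\hat\theta^\top(x_t^*-a)+r(s)\|x_t^*-a\|_{G^{-1}}\le U,$$
which proves soundness.

For fixed $s$ and $p=s^{-2}$ the right side is at most $6g=\rho(s)^2$, because $g\ge2\log s$. The expected number of atypical counts is thus at most $\sum_{s\ge2}s^{-2}\le1$.

Now fix a typical count. Put $y=a-b$, and take all norms with respect to $G^{-1}$. We have $\hat\theta^\top(x_t^*-a)\le0$, $\rho\le r$ and $U=r\|y\|-\hat\theta^\top y\le r\|y\|$. Therefore
$$\Delta_t(a)\le\hat\theta^\top(x_t^*-a)+\rho\|x_t^*-a\|\le\frac\rho rU\le\min\{U,\rho\|y\|\}.$$
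It follows that
$$\Delta_t(b)=\Delta_t(a)+y^\top\theta^*\le2\rho\|y\|+\hat\theta^\top y=(r+2\rho)\|y\|-U.$$
Adding $\Delta_t(a)\le\rho\|y\|$ finishes the proof. $\square$

### A.3 Proof of Lemma 3

Call a question after the warm-up *good* if it is asked at a typical count with $U\ge\varepsilon_t$. For the fixed instance, goodness is determined before the key term is drawn.

We define a matrix $M$ for the analysis. After the warm-up set $M=G_0+\lambda I_d+W$. Lemma 1(a) gives $\Phi(G,M)\le\lambda d+\operatorname{tr}W$. Update $M$ as follows.

- After a recommendation, add $x_tx_t^\top$, which does not increase $\Phi$. If $x_t\ne x_t^*$, also add $x_t^*x_t^{*\top}$, which increases $\Phi$ by at most 1.
- After a good question, add the matrix $Z$ of Lemma 1(b).
- After any other question $k$, add $kk^\top$, which does not increase $\Phi$.
- After every question, also add $(V_T+W)/S$, which increases $\Phi$ by at most $1/\lambda$.

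Suppose that we are in round $t$ and have asked $j$ questions since the warm-up. Then $s\le S+j$ and
$$M\succeq\lambda I_d+(1+j/S)(V_t+W).$$
For $s\ge2$, the function $z(s)$ increases and $z(s)^2/s$ decreases. Hence $z(s)^2\le(1+j/S)z(S)^2$. At a good question with $y=a-b$, feasibility and Lemma 2 give
$$\|y\|_{M^{-1}}\le\frac{\varepsilon_t+\Delta_t(a)+\Delta_t(b)}{\sqrt2\,z(S)\sqrt{1+j/S}}\le\frac{\|y\|_{G^{-1}}}{\sqrt2}.$$
So Lemma 1(b) applies to every good question.

Stop the process after a fixed number of observations, or at its end if that comes first. Let $q$ be the number of questions since the warm-up, and $q_+$ the number of good ones. Summing the expected changes in $\Phi$ gives
$$0\le\lambda d+\operatorname{tr}W+\mathbb EN+\mathbb Eq/\lambda-(c_0^2-1/\lambda)\,\mathbb Eq_+ .$$
By Lemma 2, $\mathbb Eq_+\ge\mathbb Eq-\mathbb EQ_0-1$. Thus
$$(c_0^2-2/\lambda)\,\mathbb Eq\le\lambda d+\operatorname{tr}W+\mathbb EN+\mathbb EQ_0+1.$$
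Remove the truncation by monotone convergence and add the $d$ warm-up questions. $\square$

### A.4 Proof of Lemma 4

Let $E$ be an event determined when $(x_t,U_t)$ is issued, with $\mathbb P_{\theta^*}(E)\ge p$. Suppose that on $E$ this certificate is false for the preference vector $\theta^*+h$. Soundness gives $\mathbb P_{\theta^*+h}(E)\le\delta$, so Fact 2 yields
$$h^\top\bar G_th\ge2(p\beta-\log2). \tag{2}$$

We also use a direct consequence of the definition of the norm. For $\zeta>0$, if every $h$ with $h^\top y>u$ satisfies $h^\top Mh\ge\zeta^2$, then $\zeta\|y\|_{M^{-1}}\le u$.

(a) If $h^\top(x-x_t^*)>\Delta_t(x)$, then $x_t^*$ is suboptimal under $\theta^*+h$. Take $E=\{x_t=x_t^*\}$ and $p=1-\delta$. Since $\delta\beta\le\log2$, inequality (2) gives $h^\top\bar G_th\ge2\log(1/(4\delta))$.

(b) The trace bound is immediate. Suppose that
$$h^\top(x-x')>4\mathbb E_\pi U_t+\Delta_t(x)+\Delta_t(x').$$
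We must show that $h^\top W_\pi h\ge\beta/4$. If $\|h\|>1/2$, the term $\beta I_d$ suffices, so assume $\|h\|\le1/2$.

A certificate that is true under both $\theta^*+h$ and $\theta^*-h$ satisfies
$$(\theta^*+h)^\top(x-x_t)\le U_t,\qquad(\theta^*-h)^\top(x'-x_t)\le U_t .$$
Adding these gives $h^\top(x-x')\le2U_t+\Delta_t(x)+\Delta_t(x')$. This is impossible on the event $\{U_t\le2\mathbb E_\pi U_t\}$, which has probability at least $1/2$.

Hence, for one of the two signs, the certificate is false for $\theta^*\pm h$ on an event of $\mathbb P_{\theta^*}$-probability at least $1/4$. By (2) and $\delta\le1/256$,
$$h^\top W_\pi h\ge\beta/2-2\log2\ge\beta/4.\qquad\square$$

### A.5 Proofs of Theorem 1, Corollary 1 and Remark 1

**Theorem 1.** Set
$$\lambda=\frac{2(1+\eta)}{\eta c_0^2},\qquad P=\frac{dT\beta}{\eta c_0\Delta},\qquad S=C_1P^4 .$$
Then $c_0^2-2/\lambda=c_0^2/(1+\eta)$.

The matrix $W_0=8z(S)^2\Delta^{-2}I_d$ is $(0,\sqrt2z(S))$-feasible, since $\|x-x'\|\le2$. Also $z(S)^2\le4\beta+192d\log(2\beta S/c_0^2)$. For a large enough absolute constant $C_1$ we therefore have $S\ge T+d$ and
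$$\lambda(T+\operatorname{tr}W_0)\le CP^2\log(C_1P)\le S.$$

With $\varepsilon=0$ we have $Q_0=0$. By Lemma 2, a wrong recommendation can occur only at an atypical count, so $\mathbb EN\le1$. Given any $(0,\sqrt2z(S))$-feasible $W$, apply Lemma 3 to whichever of $W$ and $W_0$ has smaller trace. This gives
$$\mathbb EQ\le\frac{1+\eta}{c_0^2}\big(\operatorname{tr}W+(\lambda+1)d+2\big). \tag{3}$$
In particular ConHeat terminates almost surely, and soundness gives the zero-regret claim.

Put $\delta''=e^{-z(S)^2}/4$, which is at most $\min\{\delta,1/T\}$. For an exact $\delta''$-sound policy $\pi$ with $\mathbb E_\pi Q<\infty$, let
$$W=\mathbb E_\pi\Big[\sum_{\text{questions }k}kk^\top+\sum_tx_tx_t^\top\mathbf 1\{x_t\ne x_t^*\}\Big].$$
Then $\bar G_t\preceq V_t+W$ and $\operatorname{tr}W\le\mathbb E_\pi Q+\delta''T\le\mathbb E_\pi Q+1$. By Lemma 4(a) and the triangle inequality, $W$ is $(0,\sqrt2z(S))$-feasible.

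Insert $W$ into (3) and take the infimum over $\pi$. Finally, $z(S)\le\sqrt{2\beta}+C\sqrt{d\log P}$. So $\delta'\le\delta''$ when the constant in the theorem is large enough, and $Q^*(I,\delta'')\le Q^*(I,\delta')$. $\square$

**Corollary 1.** Call $w$ *admissible* if it meets the constraints defining $H=H(I)$. Any one suboptimal arm gives a positive lower bound on $\operatorname{tr}W(w)$, so $H>0$.

For admissible $w$, the matrix $z(S)^2W(w)$ is $(0,\sqrt2z(S))$-feasible. Moreover, $z(S)^2/\beta\to2$ as $\delta\to0$. Applying (3), and then letting $\eta\to0$, gives
$$\limsup_{\delta\to0}\mathbb EQ/\beta\le2H/c_0^2. \tag{4}$$
It remains to prove that $Q^*/\beta\to H$.

*Lower bound.* Let $\pi$ be exact and $\delta$-sound, with $\mathbb E_\pi Q<\infty$. By Carathéodory's theorem, the expected Gram matrix of its questions equals $W(w)$ for weights of total mass $\mathbb E_\pi Q$. The Gram matrix of its arms is at most $TI_d\preceq W(w')$, for fixed weights $w'$ independent of $\delta$. Lemma 4(a) gives
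$$\mathbb E_\pi Q+\sum_kw_k'\ge H\log(1/(4\delta)).$$

*Upper bound.* Take an admissible $w$ and add an arbitrarily small weight to each warm-up key term. Then $W(w)\succ0$, and the constraints with $x\ne x_t^*$ are strict.

A clairvoyant policy asks each $k$ exactly $\lceil\beta w_k\rceil$ times at the start. It then tests whether
$$\hat\theta^\top(x_t^*-x)\ge\sqrt{2\beta}\,\|x_t^*-x\|_{G^{-1}}\quad\text{for all }t\text{ and }x\in\mathcal A_t .$$
If so, it recommends the built-in arms $x_t^*$. Otherwise it runs exact ConHeat afresh with failure probability $\delta/2$.

Under a preference vector for which some $x_t^*$ is suboptimal, the test passes with probability at most $\mathbb P(\mathcal N(0,1)\ge\sqrt{2\beta})\le\delta/2$. The policy is therefore $\delta$-sound.

Under $\theta^*$, the test passes with probability tending to 1, since $G\succeq\beta W(w)$ and $\hat\theta\to\theta^*$ in probability. The fallback costs $O(\beta)$ by (4). The expected total is thus $\beta\sum_kw_k+o(\beta)$. $\square$

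**Remark 1.** Suppose that $\mathbb R^d$ is an orthogonal sum of blocks, each key term lies in one block, and Assumption 2 holds within each block. Warm up block by block and discard rewards. In Heat, replace $v$ by $v_j/\|v_j\|$ with probability $\|v_j\|^2$, where $v_j$ is its component in block $j$. Perform step 3 within that block.

In A.3 take $V_t=0$, and make no updates at recommendations, so that the term $N$ disappears. For block-diagonal $W$, the matrices $G$, $M$ and $Z$ remain block diagonal. The matrix $X$ is replaced by its block-diagonal part, which leaves the trace in (1) unchanged. Hence (3) holds for all feasible block-diagonal $W$. These include $W_0$ and $z(S)^2W(w)$, which are all that the proof of Corollary 1 uses. $\square$

### A.6 Proof of Theorem 2

Both algorithms end each round with $U_t\le\gamma(n+1)$. Hence
$$J\le\gamma(2\mathbb EQ+T). \tag{5}$$
The $i$-th question of a round is asked only if $U>\gamma i$. So for any $\varepsilon_t\ge0$, at most $\varepsilon_t/\gamma$ questions in round $t$ are asked while $U<\varepsilon_t$.

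Fix a $\delta$-sound competitor $\pi$ of finite cost.

**(a)** Soundness is Lemma 2. Take
$$\varepsilon_t=4\mathbb E_\pi U_t+\gamma,\qquad\lambda=4/c_0^2,\qquad S=C_1\big(dT\beta/(c_0\gamma)\big)^4.$$
The matrix $8z(S)^2\gamma^{-2}I_d$ is $(\varepsilon,\sqrt2z(S))$-feasible, and it meets the size condition of Lemma 3 as in A.5. By Lemma 4(b), the matrix $8z(S)^2\beta^{-1}W_\pi$ is also feasible. Applying Lemma 3 to the one of smaller trace, with $N\le T$, gives
$$\frac{c_0^2}2\mathbb EQ\le\frac{8z(S)^2}\beta(\mathbb E_\pi Q+T+d\beta)+(\lambda+1)d+1+\frac4\gamma\sum_t\mathbb E_\pi U_t+2T .$$
We have $z(S)^2/\beta\le C\kappa$. Substitute into (5) and take the infimum over $\pi$.

**(b)** *Soundness.* Give each layer its own sequences of noise variables and random seeds. Condition on all seeds and on the noise of the layers below $\ell$. This determines, for all rounds, the sets $B$ that reach layer $\ell$ and the key terms that layer asks. So whenever step 2 is executed in layer $\ell$, the error $\hat\theta_\ell-\theta^*$ is conditionally $\mathcal N(0,G_\ell^{-1})$.

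Say that a *failure* occurs if, at some execution of step 2, a pair $x,x'\in B$ has $(\hat\theta_\ell-\theta^*)^\top(x-x')>2^{-\ell}$. A union bound gives failure probability at most
$$m^2TLe^{-\omega^2/2}=\delta\gamma^2.$$
Before any failure, $x_t^*$ is never deleted, and every arm that survives layer $\ell$ has gap at most $2^{1-\ell}$. This proves soundness.

*Cost.* Let $\lambda=2/c_0^2$, $\mu=1152\,\omega^2/\beta$ and $\varepsilon_t=4\mathbb E_\pi U_t$. Start layer $\ell$ with
$$M_\ell=G_0+\lambda I_d+\mu W_\pi .$$
At the first failure, if there is one, add $8\omega^24^\ell I_d$ to every $M_\ell$.

Call a question along $y=x-x'$ in layer $\ell$ *good* if $\|y\|^2_{M_\ell^{-1}}\le\frac12\|y\|^2_{G_\ell^{-1}}$. Add $Z$ to $M_\ell$ after a good question, and $kk^\top$ after any other. Summing the potentials over layers as in A.3, the number $q_+$ of good questions satisfies
$$\frac{c_0^2}2\mathbb Eq_+\le L(\lambda d+\mu\operatorname{tr}W_\pi)+\delta\gamma^2\cdot8\omega^2d\sum_{\ell\le L}4^\ell .$$
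The last term is at most $C\omega^2d$, because $2^L\le4/\gamma$.

Every question has $\|y\|\le2$ and $\|y\|_{G_\ell^{-1}}>2^{-\ell}/\omega$. It is therefore good whenever $M_\ell\succeq8\omega^24^\ell I_d$. This covers all questions after a failure. It also covers layer 1, since $W_\pi\succeq\beta I_d$.

For the remaining questions, $U=2^{2-\ell}$ and both arms have gap at most $U$. If $\varepsilon_t\le U$, Lemma 4(b) gives
$$\tfrac12\sqrt\beta\,\|y\|_{W_\pi^{-1}}\le12\cdot2^{-\ell}<12\,\omega\|y\|_{G_\ell^{-1}},$$
so the question is good by the choice of $\mu$.

Thus every question that is not good is asked while $U<\varepsilon_t$. Including the warm-ups,
$$\mathbb EQ\le Ld+\mathbb Eq_++\frac4\gamma\sum_t\mathbb E_\pi U_t .$$
Combine this with (5) and the trace bound of Lemma 4(b), and take the infimum over $\pi$.

Finally, if $\delta\le\gamma/(mT)$, then $m^2T/\gamma^2\le\delta^{-2}$ and $L\le2/\gamma\le\delta^{-2}$. Hence $\omega^2\le10\beta$. $\square$

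### A.7 Proof of Theorem 3

**Construction.** Put $n=d-1$ and $\nu=1/d$. Let $\phi$ be a uniformly random permutation of $\{1,\dots,n\}$, and let $D_j=\{\phi(1),\dots,\phi(j)\}$. The rounds form phases $j=n,n-1,\dots,1$.

For phase $j$, take the first $j$ columns of a Sylvester–Hadamard matrix of order $2^{\lceil\log_2j\rceil}<2j$. Index them by the elements of $D_j$ in increasing order. Each row $\sigma$ gives one round, with arms $\pm y/\|y\|$, where
$$y=\nu e_0+h_\sigma/j,\qquad h_\sigma=\sum_{i\in D_j}\sigma_ie_i .$$
The optimal arm is $y/\|y\|$, and the gap is $2\nu/\|y\|$. The number of rounds is the same for every $\phi$ and is at most $n(n+1)\le d^2$.

**Clairvoyant cost.** Give weight $\nu$ to $e_0$ and weight $1/(2i-1)$ to $e_{\phi(i)}$. In every round of phase $j$,
$$\|y\|^2_{W(w)^{-1}}=\nu+\frac1{j^2}\sum_{i\le j}(2i-1)=1+\nu .$$
Scaling these weights by $2(1+\nu)/\nu^2$ makes them admissible. Thus, for every $\phi$,
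$$H(I_\phi)\le\frac{2(1+\nu)}{\nu^2}\Big(\nu+\sum_{i\le n}\frac1{2i-1}\Big). \tag{6}$$

**Online cost.** Fix $\delta$, and put $\xi=2\log(1/(4\delta))/\nu^2$. We claim that some $\phi$ has
$$\mathbb E_{\pi_\delta}Q+T\ge\xi\sum_{j\le n}\frac1j. \tag{7}$$
We may assume that $\mathbb E_{\pi_\delta}Q$ is finite for every $\phi$.

Let $\bar G^{(j)}$ be the expected Gram matrix at the end of phase $j$, given $\phi$. Lemma 4(a) gives $\|y\|^2_{(\bar G^{(j)})^{-1}}\le1/\xi$ for every $y$ in that phase. Since $h_\sigma^\top y=1$, it follows that $h_\sigma^\top\bar G^{(j)}h_\sigma\ge\xi$. Averaging over rows and using orthogonality of the columns,
$$\sum_{i\in D_j}\bar G^{(j)}_{ii}\ge\xi .$$

Because the policy is online, $\bar G^{(j)}$ depends only on $D_n,\dots,D_j$. Given these sets, $\phi(j)$ is uniform in $D_j$. The diagonal entry of $\bar G^{(j)}$ at $\phi(j)$ therefore has mean at least $\xi/j$. Diagonal entries never decrease, and the indices $\phi(j)$ are distinct. So the final trace has mean at least $\xi\sum_j1/j$, which proves (7).

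**The ratio.** There are finitely many permutations, so one of them satisfies (7) along a sequence $\delta\to0$. By (6) and Corollary 1, this instance has
$$\limsup_{\delta\to0}\frac{\mathbb E_{\pi_\delta}Q}{Q^*(I_\phi,\delta)}\ge\frac{\sum_{j\le n}1/j}{(1+\nu)\big(\nu+\sum_{i\le n}1/(2i-1)\big)}\ge2-\frac C{\log d}.$$
The last step uses $\sum_{i\le n}1/(2i-1)\le1+\frac12\sum_{j\le n}1/j$ and $\sum_{j\le n}1/j\ge\log d$. $\square$

### A.8 Technical Inequalities

**Fact 1** (Abbasi-Yadkori et al., 2011, Theorem 1). Let $u_i$ be predictable vectors, let $\epsilon_i$ be conditionally 1-sub-Gaussian, and let $V\succ0$ be deterministic. Put $G_s=\sum_{i\le s}u_iu_i^\top$. With probability at least $1-p$, for all $s$,
$$\Big\|\sum_{i\le s}\epsilon_iu_i\Big\|^2_{(V+G_s)^{-1}}\le2\log\frac1p+\log\frac{\det(V+G_s)}{\det V}.$$

**Fact 2** (Change of measure; see Kaufmann et al., 2016, Lemma 1). Suppose that a policy with standard Gaussian observation noise stops after a number of observations whose expectation under $\theta^*$ is finite. Let $\bar G$ be the expected Gram matrix at that time. Let $E$ be an event on which the policy stops and which is determined at that time. With $p=\mathbb P_{\theta^*}(E)$ and $q=\mathbb P_{\theta^*+h}(E)$,
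$$\tfrac12h^\top\bar Gh\ \ge\ \mathrm{kl}(p,q)\ \ge\ p\log(1/q)-\log2,$$
where $\mathrm{kl}$ is the binary relative entropy. The first inequality is the chain rule for relative entropy followed by data processing. The second holds because binary entropy is at most $\log2$.
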